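\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\def\EXP{\mathsf{EXP}}
\def\PSPACE{\mathsf{PSPACE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ml}{ml}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{Approximating Lasserre relaxations of variable order\\ on the binary cube is EXP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of approximating the value $\lambda_k$ of the order-$k$ Lasserre relaxation of $\min_{x\in\{0,1\}^n}f(x)$ when $k$ is part of the input. Let $f$ be a sum of squares of affine forms, each with at most four variables and bounded integer coefficients. We prove that it is $\EXP$-complete to distinguish
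\[
\lambda_k=0\qquad\text{from}\qquad \lambda_k>1-1/n\,,
\]
even if the minimum of $f$ is known to be $1$. The gap is inverse polynomial relative to the range of $f$, and the hard instances have $k\ge n^{3/4}$. Thus no deterministic polynomial-time algorithm approximates the relaxation within $1/3$, without any complexity assumption, although the problem being relaxed is in $\mathsf{NP}$.

The theorem limits the approach of Stilck Fran\c{c}a and Mai to quantum speed-ups for Lasserre's hierarchy. Unless $\PSPACE=\EXP$, no reformulation computable in polynomial space brings these relaxations into the normalized form needed by matrix multiplicative weights with a loss polynomial in $n$ and $k$. Under the same assumption, no quantum algorithm with polynomially many qubits approximates them within $1/3$, even in exponential time. The proof combines no-signalling proofs, secret sharing, and a system of parity constraints with a sharp degree threshold.
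\end{abstract}

\noindent\textbf{Keywords:} polynomial optimization, sum of squares, Lasserre's hierarchy, semidefinite programming, matrix multiplicative weights, quantum algorithm, hardness of approximation, no-signalling proofs

\tableofcontents

\section{Introduction}

Lasserre's hierarchy~\cite{lasserre} bounds the minimum of a polynomial by a sequence of semidefinite programs (SDPs). In $n$ variables the program of order $k$ has size $n^{O(k)}$, although it is specified by a short list of coefficients. Large programs with short descriptions are natural targets for quantum algorithms, since a state of dimension $n^{O(k)}$ occupies only $O(k\log n)$ qubits.

The quantum SDP solvers based on matrix multiplicative weights (MMW)~\cite{bs,ag,bkf} use a number of iterations that is logarithmic in the dimension. In return, they need the data, a primal solution and a dual solution to be small at the same time. Stilck Fran\c{c}a and Mai~\cite{fm} worked out these normalizations for Lasserre relaxations. They obtain the primal bound by rescaling the objective. They obtain a constant dual bound when the feasible set lies in a small simplex, or when the relaxation is exact with a minimizer of small $\ell_1$-norm. In the other cases that they treat, the error estimate carries a factor $n^{\Omega(k)}$. This leaves a basic question: can a better basis, a preconditioner, or a different SDP altogether remove such exponential losses in general?

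We show that the answer is no, unless $\PSPACE=\EXP$. The obstruction is a property of the relaxation value, so it does not depend on the formulation. We prove that approximating this value to inverse polynomial relative accuracy is $\EXP$-complete when the order is part of the input. This holds already for linear least squares over $\{0,1\}^n$. A well-normalized SDP of exponential size, in contrast, can be approximated in polynomial space.

Section~\ref{sec:background} states the results and relates them to earlier work. Section~\ref{sec:pre} develops two tools, a Fourier form of no-signalling soundness and a family of parity networks. Section~\ref{sec:main} gives the reduction, its analysis, and the application to quantum solvers. Section~\ref{sec:conclusion} lists what remains open.

\section{Background and summary of results}\label{sec:background}

\subsection{Semidefinite programming}

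Consider a feasible SDP in the normalized form
\begin{equation}\label{eq:sdp}
\lambda^\star=\min\{\tr(CX)\,:\,X\succeq0,\ \tr(X)=1,\ \tr(A_iX)=b_i,\ i=1,\dots,M\}\,,
\end{equation}
where $C,A_i$ are symmetric $N\times N$ matrices of operator norm at most one. By a \emph{dual solution} we mean a vector $\xi^\star\in\R^M$ with
\begin{equation}\label{eq:dual}
C-\sum_{i=1}^M\xi_i^\star(A_i-b_iI)\succeq\lambda^\star I\,.
\end{equation}
With $\poly(\log N,1/\varepsilon)$ iterations, MMW determines $\lambda^\star$ up to $\varepsilon(2+\|\xi^\star\|_{\ell_1})$; see \cite{ak,fm}. If the quantity of interest is $\alpha\lambda^\star+\beta$, where $\alpha$ undoes a rescaling, this error is multiplied by $|\alpha|$. We therefore call
\begin{equation}\label{eq:loss}
(1+|\alpha|)(1+\|\xi^\star\|_{\ell_1})
\end{equation}
the \emph{loss} of the formulation. The running times of the quantum solvers \cite{bs,ag} depend polynomially on it.

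\subsection{Polynomial optimization}

For a quadratic polynomial $f$, consider
\begin{equation}\label{eq:pop}
f^\star=\min\{f(x)\,:\,x_i^2-x_i=0,\ i=1,\dots,n\}\,.
\end{equation}
A linear functional $L$ on the polynomials of degree at most $2k$ is \emph{feasible of order $k$} if
\[
L(1)=1,\qquad L(p^2)\ge0\ \ (\deg p\le k),\qquad L((x_i^2-x_i)p)=0\ \ (\deg p\le 2k-2)\,.
\]
The value of the order-$k$ moment relaxation is
\begin{equation}\label{eq:relax}
\lambda_k=\min\{L(f)\,:\,L\text{ is feasible of order }k\}\le f^\star\,.
\end{equation}
Modulo the equations $x_i^2=x_i$, the uniform measure is strictly feasible. Hence $\lambda_k$ is also the value of the sum-of-squares (SOS) relaxation.

\begin{definition}[Half-adder instance]
A \emph{half adder} is an affine form $x+x'-x''-2x'''$ in which each of the four entries is a variable or one of the constants $0,1$. On bits it vanishes exactly when $x''=x\oplus x'$ and $x'''=xx'$. A \emph{half-adder instance} is a pair $(f,k)$, where $f=\sum_{j=1}^me_j^2$ for half adders $e_1,\dots,e_m$ in $n$ variables, $4\le k\le n$, and $\max\{n,m\}\le k^{4/3}$.
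\end{definition}

Such an $f$ takes values in $[0,9m]$ on the cube. A constant additive error is therefore an inverse polynomial fraction of its range.

\subsection{Our contribution}

\begin{theorem}\label{thm:main}
For every language $\mathcal L\in\EXP$ there is a deterministic polynomial-time algorithm that maps a word $w$ to a half-adder instance $(f,k)$ with $f^\star=1$ such that
\[
w\in\mathcal L\ \Longrightarrow\ \lambda_k=0\,,\qquad\qquad
w\notin\mathcal L\ \Longrightarrow\ \lambda_k>1-\frac1n\,.
\]
Distinguishing these two cases is $\EXP$-complete.
\end{theorem}

In the first case the relaxation gives only the trivial bound, and in the second it is almost exact.

\begin{corollary}\label{cor:alg}
Consider the task of estimating $\lambda_k$ within $1/3$ on half-adder instances.
\begin{enumerate}[(i)]
\item There is $\gamma>0$ such that no deterministic algorithm does this in time $2^{k^\gamma}\poly(n)$.
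\item Unless $\PSPACE=\EXP$, no bounded-error quantum algorithm does this with $\poly(n)$ qubits and bits of memory in time $2^{\poly(n)}$.
\end{enumerate}
\end{corollary}

For the next statement, a \emph{reformulation} assigns to every half-adder instance an SDP \eqref{eq:sdp} with $N,M\le2^{\poly(n)}$ and numbers $\alpha,\beta$ with $|\alpha\lambda^\star+\beta-\lambda_k|\le1/4$. We require only that $N,M,\alpha,\beta$ and each entry of the data can be computed to $t$ bits in space $\poly(n,t)$. The SDP need not resemble a moment relaxation.

\begin{corollary}\label{cor:loss}
Let $\Gamma$ be a nondecreasing integer function, with $\Gamma(n)$ computable in space $\poly(n)$. Suppose that some reformulation always has a dual solution with loss \eqref{eq:loss} at most $\Gamma(n)$. Then every language in $\EXP$ is decidable in space polynomial in $|w|$ and $\Gamma(|w|^{O(1)})$. In particular, a polynomial loss implies $\PSPACE=\EXP$.
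\end{corollary}

The case $M=0$ covers eigenvalue relaxations. Convergent hierarchies of this kind exist on the sphere~\cite{lj}. On the cube, Corollary~\ref{cor:loss} shows that no such hierarchy, with polynomially bounded norms and entries computable in polynomial space, reproduces Lasserre's values unless $\PSPACE=\EXP$.

\begin{remark}\label{rem:two}
Each of the two normalizations in \cite{fm} is easy to achieve alone on our instances. In the orthonormal basis of characters of the cube, a Gram matrix of $f-\lambda_k$ has trace equal to the mean of $f-\lambda_k$, which is at most $9m$. Alternatively, scale the cube to $\{0,\frac1{2n}\}^n$, a subset of the simplex of radius $1/2$. Feasible moments of degree $j$ are then at most $(2n)^{-j}$ in absolute value, so the moment vector has $\ell_1$-norm at most $2$. The difficulty is to have both bounds in one formulation.
\end{remark}

The theorem also holds for a convex feasible set with nonempty interior, if products of the constraints are included. Write $\ml(p)$ for the multilinear polynomial that agrees with $p$ on $\{0,1\}^n$.

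\begin{corollary}\label{cor:box}
Theorem~\ref{thm:main} remains true for the order-$k$ relaxation of $\min_{x\in[0,1]^n}\ml(f)(x)$ with the constraints $g_S=\prod_{i\in S}x_i(1-x_i)\ge0$, $1\le|S|\le k$.
\end{corollary}

\paragraph{Limitations.}
The order $k$ grows with $n$, and the relative accuracy is inverse polynomial. We prove no hardness at fixed order or at constant relative accuracy. Nor do we treat the ball or the simplex without further constraints. The results are compatible with the theorems of \cite{fm}.

\subsection{Comparison with other methods}

Since $\lambda_n=f^\star$ on the cube (see \cite{laurent}), approximating $\lambda_k$ with $k$ in the input is $\mathsf{NP}$-hard. We know of no stronger published lower bound for this approximation problem. $\mathsf{NP}$-hardness gives no unconditional time bound and does not restrict polynomial-space algorithms, so it yields neither Corollary~\ref{cor:alg} nor Corollary~\ref{cor:loss}. Hardness of computing $\lambda_k$ exactly would not yield them either, because the gap could be exponentially small. The work on bit complexity \cite{odonnell,rw,gps,gmv} concerns a different question, namely whether SOS programs can be solved in time polynomial in their own size.

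The closest hardness results that we know concern combinatorial hierarchies. Kolaitis and Panttaja~\cite{kp} proved $\EXP$-completeness of the existential $k$-pebble game, and Berkholz~\cite{berkholz} proved it for resolution width. These are exact decision problems without a positive semidefiniteness condition.

On the quantum side, van Apeldoorn, Gily\'en, Gribling and de Wolf~\cite{aggw} showed that, for certain combinatorial problems, the normalization parameter must grow with the instance in formulations that respect the combination of instances. Corollary~\ref{cor:loss} makes no structural assumption on the formulation, but it needs a complexity assumption. Its proof uses the space-efficient implementation of MMW due to Jain and Watrous~\cite{jw}.

Our reduction starts from the theorem of Kalai, Raz and Rothblum~\cite{krr} on no-signalling proofs. We also borrow several techniques:
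\begin{itemize}
\item Shamir's secret sharing and its multiplication property \cite{shamir,bgw}, applied recursively as in \cite{hm};
\item the ideas of private circuits \cite{isw} and bounded indistinguishability \cite{bivw};
\item the functionals of Grigoriev and Schoenebeck for parity constraints \cite{grigoriev,schoenebeck};
\item the reweighting of a feasible functional by a square \cite{bks}.
\end{itemize}
The main new ingredient is an unsatisfiable parity system used just above a sharp degree threshold. There its effect is to force a hidden bit to be uncorrelated with all low-degree functions of the other variables.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and definitions}

A feasible functional satisfies $L(p)=L(\ml(p))$, so we treat polynomials as functions on the cube. For a set $S$ of variables, $\chi_S=\prod_{i\in S}(1-2x_i)$ is the corresponding \emph{character}. We write $S+T$ for the symmetric difference, so that $\chi_S\chi_T=\chi_{S+T}$.

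We use two elementary facts. First, a feasible $L$ of order $k$ satisfies $L(pq)^2\le L(p^2)L(q^2)$ when $\deg p,\deg q\le k$. Second, a nonnegative function of $j$ bits is the square of a polynomial of degree at most $j$.

We also need balanced codes. By Naor and Naor~\cite{nn}, one can construct in time $\poly(s)$ a binary $s\times D_0$ matrix in which every nontrivial combination of rows has weight in $[0.49D_0,0.51D_0]$. For any $D\ge20D_0$, repeating its columns and padding with zero columns gives $G\in\F_2^{s\times D}$ with
\begin{equation}\label{eq:code}
0.45D\le|G^\top\alpha|\le0.55D\qquad\text{for all }\alpha\in\F_2^s\setminus\{0\}\,.
\end{equation}
Here $|\cdot|$ is the Hamming weight. In particular $G$ has rank $s$.

\subsection{No-signalling proofs}

In a one-round protocol with $J$ provers, a verifier draws uniform coins $q_0$ and computes questions $q_1,\dots,q_J$ from them. It receives answers $a_1,\dots,a_J$ and accepts or rejects. After padding, all these strings have the same length $\ell\ge1$. A \emph{no-signalling strategy} assigns a distribution of answers to each tuple of questions, so that for every $I\subseteq\{1,\dots,J\}$ the law of $(a_j)_{j\in I}$ depends only on $(q_j)_{j\in I}$.

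\begin{lemma}[Kalai--Raz--Rothblum \cite{krr}]\label{lem:krr}
Every $\mathcal L\in\EXP$ has a one-round protocol with a polynomial-time verifier and $J,\ell\le\poly(|w|)$ such that the following holds. If $w\in\mathcal L$, there are functions $a_j=a_j(q_j)$ that are accepted with probability one. If $w\notin\mathcal L$, every no-signalling strategy is accepted with probability at most $1/2$.
\end{lemma}

Fix $\mathcal L$, this protocol, and $w$. A \emph{transcript} is any vector
\[
\omega=(q_0,q_1,\dots,q_J,a_1,\dots,a_J)\in\F_2^s\,,\qquad s=(2J+1)\ell\,.
\]
It is \emph{invalid} if the coins $q_0$ produce the questions $q_1,\dots,q_J$ and the verifier rejects the answers. Otherwise it is \emph{valid}. Valid transcripts exist for every $w$, since the questions need not match the coins.

Let $Q$ be the set of coordinates that belong to $q_0,\dots,q_J$. If $i\in Q$ is a coordinate of $q_j$, let $\Pi_i$ be the projection of $\F_2^s$ that sets the block $a_j$ to zero (the identity if $j=0$). Call $\alpha\in\F_2^s$ \emph{signalling} if $\alpha_i=1$ and $\Pi_i\alpha=\alpha$ for some $i\in Q$. For a distribution $\pi$ on transcripts, put $\hat\pi(\alpha)=\E_\pi(-1)^{\alpha\cdot\omega}$.

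\begin{lemma}\label{lem:fourier}
\begin{enumerate}[(i)]
\item If $w\in\mathcal L$, some distribution $\pi$ on valid transcripts has $\hat\pi(\alpha)=0$ for all signalling $\alpha$.
\item If $w\notin\mathcal L$, every distribution $\pi$ on valid transcripts has $|\hat\pi(\alpha)|>2^{-2s-2}$ for some signalling $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Draw $q_0,\dots,q_J$ independently and uniformly, and set $a_j=a_j(q_j)$. The transcript is valid. Each $q_j$ is uniform and independent of all the other blocks except $a_j$, so the signalling coefficients vanish.

(ii) Suppose that all signalling coefficients are at most $\epsilon=2^{-2s-2}$ in absolute value. Define
\[
\pi'(\omega)=\frac{1}{1+2^s\epsilon}\Big(\epsilon+2^{-s}\sum_{\alpha\text{ not signalling}}\hat\pi(\alpha)(-1)^{\alpha\cdot\omega}\Big)\,.
\]
The expression in parentheses lies in $[\pi(\omega),\pi(\omega)+2\epsilon]$. Hence $\pi'$ is a probability distribution, its signalling coefficients vanish, and it gives mass at most $2^{s+1}\epsilon$ to the invalid transcripts.

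Every nonzero $\alpha$ supported on $Q$ is signalling, so $(q_0,\dots,q_J)$ is uniform under $\pi'$. For $I\subseteq\{1,\dots,J\}$, the Fourier expansion of the law of $(q_0,\dots,q_J,(a_j)_{j\in I})$ involves no bit of any $q_j$ with $j\notin I$. The conditional law of the answers is therefore a no-signalling strategy that does not depend on $q_0$. Its rejection probability is $2^{J\ell}$ times the mass of the invalid transcripts. This is at most $2^{2s}\epsilon=1/4$, contradicting Lemma~\ref{lem:krr}.
\end{proof}

\subsection{Parity networks}

\begin{definition}[Parity network]
Let $h\ge1$, $R\ge2$ and $W=2^h$. The network of \emph{width} $W$ with $R$ \emph{rounds} is the connected graph on
\[
V=\{(u,t)\,:\,u\in\{0,1\}^h,\ 1\le t\le Rh\}
\]
with two kinds of edges. \emph{Strand edges} join $(u,t)$ to $(u,t+1)$. \emph{Rungs} join $(u,t)$ to $(u',t)$, where $u'$ differs from $u$ exactly in coordinate $t\bmod h$. We call $t$ the \emph{time}, and divide the times into $R$ consecutive rounds of length $h$.

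Each edge carries a binary variable. Each vertex at time $1$ has an \emph{input} and each vertex at time $Rh$ has an \emph{output}. These \emph{terminals} are external variables or constants. Every vertex $v$ is thus incident to three bits $x,x',x''$. It also receives a \emph{carry} variable $x_v$ and the half adder
\begin{equation}\label{eq:vertex}
e_v=x+x'-x''-2x_v\,.
\end{equation}
\end{definition}

The carry can be chosen to make $e_v=0$ exactly when the \emph{parity condition} $x\oplus x'\oplus x''=0$ holds. Otherwise the least value of $e_v^2$ is $1$.

For $U\subseteq V$, the \emph{cut} $\partial U$ is the set of edges with exactly one end in $U$. Let $\tau_U$ be the product of $(-1)^{y}$ over the terminals $y$ attached to $U$. Then
\[
\partial(U+U')=\partial U+\partial U'\,,\qquad \tau_{U+U'}=\tau_U\tau_{U'}\,.
\]
A cut determines $U$ up to complementation. The parity condition at $v$ reads $\chi_{\partial v}\tau_v=1$, where we write $v$ for $\{v\}$. Let $\nu_t(U)$ be the number of vertices of $U$ at time $t$, and put $\bar\nu_t(U)=\min\{\nu_t(U),W-\nu_t(U)\}$.

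\begin{lemma}\label{lem:network}
\begin{enumerate}[(i)]
\item Fix the values of the terminals. If $\tau_V=1$, the parity conditions are solvable. A uniformly random solution then has $\E\chi_S=\tau_U$ if $S=\partial U$, and $\E\chi_S=0$ if the edge set $S$ is not a cut. If $\tau_V=-1$, the conditions are not solvable, but all except one can be satisfied.
\item $|\nu_t(U)-\nu_{t'}(U)|$ is at most the number of strand edges of $\partial U$ between times $t$ and $t'$.
\item If a round contains $d$ edges of $\partial U$, then $\bar\nu_t(U)\le hd$ for every time $t$ of that round.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The product of the conditions over $U$ is $\chi_{\partial U}=\tau_U$. In a connected graph, any prescription of parities at the vertices with even sum is realized by a set of edges. The solutions form a coset of the cycle space, whose orthogonal complement is the cut space.

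(ii) Each strand on which membership in $U$ differs at times $t$ and $t'$ contains such an edge.

(iii) By the edge-isoperimetric inequality for $\{0,1\}^h$, there are at least $\bar\nu_t(U)$ neighbouring pairs $u,u'$ with exactly one of $(u,t),(u',t)$ in $U$. Join these two vertices inside the round: follow strand $u$ to its rung with $u'$, cross it, and return along strand $u'$. Each of these paths meets $\partial U$, and each edge lies on at most $h$ of them.
\end{proof}

\section{Hardness of approximating Lasserre relaxations}\label{sec:main}

The instance has two parts. The \emph{base system} is satisfiable. Its solutions describe a valid transcript $\omega$ and a bit $b$ in secret-shared form. They are arranged so that every signalling character of $\omega$ equals $(-1)^b$ times a character of degree at most $0.55D$.

The second part is one \emph{wide network}, of width $W\gg D$, which asserts the contradiction $(-1)^b=-(-1)^b$. We take $2k\approx W+0.6D$. Moving $(-1)^b$ across the network costs degree $W$, so a further character of degree $0.55D$ can be carried along. This forces all signalling coefficients to vanish. On the other hand, when $w\in\mathcal L$ there is a distribution of base solutions in which any correlation with $b$ requires degree more than $0.8D$. We show that the contradiction then stays out of reach of the relaxation. The slack between $0.55D$ and $0.6D$ is used to suppress errors.

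\subsection{The reduction}

Let $\F=\F_{16}$, and represent its elements by four bits in a basis that contains $1$. Since $\F^*$ is cyclic of odd order $15$,
\begin{equation}\label{eq:sum}
\sum_{\zeta\in\F^*}P(\zeta)=P(0)\qquad\text{for every }P\in\F[X]\text{ with }\deg P\le14\,.
\end{equation}

\begin{algorithm}\label{alg:reduction}
Reduction to binary least squares
\begin{itemize}
\item Input: a word $w$.
\item Output: a half-adder instance $(f,k)$.
\end{itemize}
\begin{enumerate}
\item \emph{Parameters.} Set $c=\lceil C_0\log_2(|w|+2)\rceil$, where $C_0$ is a large constant depending on $\mathcal L$. Set $D=8^c$ and construct $G$ as in \eqref{eq:code}.

\item \emph{The secret.} Build a circuit of AND and NOT gates that tests the validity of $\omega$. Let $\sigma$ be the vector formed by a bit $b$, the transcript $\omega$ and the gate values, and let $g$ be its length. Let $\mathcal R$ consist of the polynomials $\sigma_i^2-\sigma_i$, the gate equations and the output equation. They have degree at most two. Their common zeros in $\F^g$ are the binary vectors with valid $\omega$, correct gate values and arbitrary $b$.

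\item \emph{Shares.} Take a tree of depth $c$ in which each internal node $\eta$ has the children $\eta\zeta$, $\zeta\in\F^*$. For each leaf $\eta$, introduce $4g$ variables that represent a vector $\sigma_\eta\in\F^g$. Add a circuit of half adders that computes the bits of $\rho(\sigma_\eta)$ for all $\rho\in\mathcal R$. All these are the \emph{leaf variables} of $\eta$.

For an internal node, $\sigma_\eta$ denotes the sum of the vectors at the leaves below $\eta$. From now on, $b$ and $\omega$ denote the coefficients of $1$ in the corresponding coordinates of $\sigma_{\rm root}$. Each of these bits is a parity of $15^c$ variables. Let $\Lambda$ be the set of variables with $\chi_\Lambda=(-1)^b$.

\item \emph{Linear constraints.} For each $i\in Q$, introduce variables $z^{(i)}\in\F_2^D$. With $\mathbf 1_i$ the $i$-th unit vector, consider the following conditions:
\begin{enumerate}[(a)]
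\item for each internal node $\eta$, every coordinate of $\zeta\mapsto\sigma_{\eta\zeta}$ agrees on $\F^*$ with a polynomial of degree at most $7$;
\item $\sum_{\text{leaves }\eta}\rho(\sigma_\eta)=0$ for each $\rho\in\mathcal R$;
\item $Gz^{(i)}=\Pi_i\omega+b\mathbf 1_i$ for each $i\in Q$.
\end{enumerate}
Write them as homogeneous $\F_2$-linear equations in the leaf variables and the $z^{(i)}$. For each equation, take the least $h\ge1$ such that it has at most $2^h$ terms. Add a \emph{narrow network} of width $2^h$ with $20h$ rounds, whose inputs are these terms and whose remaining terminals are $0$.

The half adders introduced so far form the \emph{base system}. Let $n_0$ be its number of variables.

\item \emph{The wide network.} Let $W=2^h$ be the least power of two with $W\ge2n_0$, and set $R=\lceil10^4hW/D\rceil$. Add a network of width $W$ with $2R$ rounds. Its inputs are the variables in $\Lambda$, padded with zeros. Its outputs are the variables in $\Lambda$ and one constant $1$, padded with zeros.

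\item Return the sum $f$ of the squares of all half adders, and $k=W/2+\lfloor0.3D\rfloor$.
\end{enumerate}
\end{algorithm}

Below, $W,h,R,V$ refer to the wide network unless stated otherwise. For it, $\tau_V=-1$ identically.

\begin{lemma}[Complexity]\label{lem:size}
Put $r=\lfloor D/100\rfloor$ and $\delta=2\exp(-2r/\sqrt{9m})$. If $C_0$ is large enough, Algorithm~\ref{alg:reduction} runs in polynomial time and returns a half-adder instance. Moreover,
\begin{equation}\label{eq:param}
D\ge1000\,,\qquad W\ge2D\,,\qquad 3mn\delta\le2^{-2s-2}\,.
\end{equation}
\end{lemma}

\begin{proof}
A node at depth $j$ contributes $O(g)$ equations of type (a), each with $O(15^{c-j})$ terms. Types (b) and (c) contribute $\poly(|w|)$ equations with $O(15^c)$ terms each. A narrow network has $O(c^2)$ vertices per term. Hence
\[
15^c\le n_0\le\poly(|w|,c)\,15^c\,.
\]
The wide network has $O(h^2W^2/D)\le\poly(|w|,c)\,(225/8)^c$ vertices. These polynomial factors do not depend on $C_0$, so for large $C_0$ they are at most $1.01^c$. The same holds for $s$ and $20D_0$.

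Thus $n,m\le29^c$, which is polynomial in $|w|$. Since $15^c\le k\le W\le n$ and $29<15^{4/3}$, the output is a half-adder instance. Finally $8/\sqrt{29}>1.48$, so $\delta\le2\exp(-1.48^c/300)$. This gives \eqref{eq:param}.
\end{proof}

The next lemma shows that the base system checks validity while keeping $b$ hidden.

\begin{lemma}\label{lem:base}
\begin{enumerate}[(i)]
\item In every solution of the base system, $\omega$ is valid and condition {\rm(c)} holds.
\item Every pair $(b,\omega)$ with $\omega$ valid occurs in a solution.
\item If $w\in\mathcal L$, there is a distribution on solutions such that
\begin{equation}\label{eq:hide}
\E[\chi_\Lambda\psi]=0\quad\text{for every polynomial $\psi$ of degree at most $0.8D$ in the base variables.}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:network}(i), a solution satisfies (a), (b) and (c). Let $P_\eta$ be the vector of polynomials given by (a). By \eqref{eq:sum}, $P_\eta(0)=\sigma_\eta$. Since $\rho\circ P_\eta$ has degree at most $14$, \eqref{eq:sum} also gives $\sum_\zeta\rho(\sigma_{\eta\zeta})=\rho(\sigma_\eta)$. Induction on the tree and (b) yield $\rho(\sigma_{\rm root})=0$ for all $\rho\in\mathcal R$.

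(ii) Complete $(b,\omega)$ to a common zero $\sigma_{\rm root}$ of $\mathcal R$. Going down the tree, choose $P_\eta$ uniformly among the vectors of polynomials of degree at most $7$ with $P_\eta(0)=\sigma_\eta$, and set $\sigma_{\eta\zeta}=P_\eta(\zeta)$. By \eqref{eq:sum}, each node carries the sum of its leaves, and (a) and (b) hold. Choose each $z^{(i)}$ uniformly subject to (c). Finally, choose a uniform solution of each narrow network. All choices use independent randomness.

(iii) Draw $\omega$ from the distribution $\pi$ of Lemma~\ref{lem:fourier}(i), draw $b$ uniformly and independently, and continue as in (ii). On solutions, the carry of a network vertex is an affine function of its three bits. We may therefore assume that $\psi$ is a character containing no such carry. We average in three steps.

\emph{Narrow networks.} Let $S$ be the set of edges of one narrow network that occur in $\psi$. By Lemma~\ref{lem:network}(i), averaging over this network gives zero unless $S=\partial U$, and then it replaces $\chi_S$ by $\tau_U$. Passing to the complement if necessary, assume $\nu_1(U)=\bar\nu_1(U)$. If the width is $2^h$, one of the $20h$ rounds contains at most $|S|/(20h)$ edges of $S$. By Lemma~\ref{lem:network}(ii) and (iii),
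\[
\deg\tau_U\le\bar\nu_1(U)\le|S|+|S|/20\,.
\]
It therefore suffices to treat a character of degree at most $0.84D$ in the leaf variables and the $z^{(i)}$. Given $(b,\omega)$, the family of leaf variables and the individual vectors $z^{(i)}$ are mutually independent.

\emph{Leaves.} In a tree of depth $c$, the joint law of the vectors at fewer than $8^c$ leaves does not depend on the vector at the root. This is trivial for $c=0$. For the inductive step, at most seven children of the root have $8^{c-1}$ or more of the chosen leaves below them. The vectors at these children are independent and uniform, whatever the root. Given the children, the subtrees are independent, and by induction the chosen leaves in each remaining subtree have a fixed law.

Since $0.84D<8^c$, the factor of the character in the leaf variables has a conditional expectation that does not depend on $(b,\omega)$.

\emph{The vectors $z^{(i)}$.} A character of $z^{(i)}$ has conditional expectation zero unless it equals $(-1)^{(G^\top\alpha)\cdot z^{(i)}}$ for some $\alpha$. By \eqref{eq:code} and $0.84D<2\cdot0.45D$, at most one index $i$ can have $\alpha\ne0$. What remains is a constant multiple of
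\[
\E(-1)^{b+\alpha\cdot(\Pi_i\omega+b\mathbf 1_i)}=\E(-1)^{(1+\alpha_i)b}\cdot\hat\pi(\Pi_i\alpha)\,,
\]
for one $i\in Q$ and one $\alpha$, possibly zero. If $\alpha_i=0$, the first factor vanishes. If $\alpha_i=1$, then $\Pi_i\alpha$ is signalling and the second factor vanishes.
\end{proof}

\subsection{Completeness}

In this subsection $w\in\mathcal L$, and $\E$ refers to the distribution of Lemma~\ref{lem:base}(iii). Set $K=k+2$ and $\theta=D/100$. By \eqref{eq:param},
\begin{equation}\label{eq:K}
2K\le1.5W<2(W-2\theta)\,,\qquad 2K-W+4\theta\le0.8D\,.
\end{equation}
Let $V_1$ and $V_2$ be the vertices in the first $R$ and the last $R$ rounds of the wide network. Put $\mu_j(U)=|U\cap V_j|/|V_j|$. Call $U$ \emph{light} if $\mu_1(U)<1/3$ or $\mu_2(U)<1/3$.

The following lemma describes the cuts that fit within the degree bound.

\begin{lemma}\label{lem:cuts}
Let $U\subseteq V$, and let $T$ be a set of base variables with $|\partial U|+|T|\le2K$.
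\begin{enumerate}[(i)]
\item $\min\{\mu_j(U),1-\mu_j(U)\}<1/12$ for at least one $j\in\{1,2\}$.
\item If $U$ and $V\setminus U$ are both light, then $\E[\tau_U\chi_T]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a time $t$ \emph{low} if $\nu_t(U)\le\theta$, and \emph{high} if $\nu_t(U)\ge W-\theta$. By Lemma~\ref{lem:network}(iii), a round with a time that is neither low nor high contains more than $\theta/h$ edges of $\partial U$. There are at most $2Kh/\theta\le0.015R$ such rounds. So if $V_j$ has no high time, then $\mu_j(U)\le0.015+\theta/W<1/12$. Likewise, if $V_j$ has no low time, then $\mu_j(U)>11/12$. By Lemma~\ref{lem:network}(ii), at least $W-2\theta$ edges of $\partial U$ lie between any low time and any high time.

(i) Otherwise each of $V_1,V_2$ has a low and a high time. Then $|\partial U|\ge2(W-2\theta)$, contradicting \eqref{eq:K}.

(ii) Since $\tau_{V\setminus U}=-\tau_U$, we may assume $\mu_1(U)<1/3$ and $\mu_2(U)>2/3$. Take a low time $t$ in $V_1$ and a high time $t'$ in $V_2$. Let $d$ and $d'$ be the numbers of strand edges of $\partial U$ before $t$ and after $t'$. Then
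\[
d+d'\le|\partial U|-W+2\theta\,.
\]
By Lemma~\ref{lem:network}(ii), at most $\theta+d$ inputs are attached to $U$, and at most $\theta+d'$ outputs are not attached to $U$. The product of the signs of all outputs is $-\chi_\Lambda$. Hence $\tau_U\chi_T=\pm\chi_\Lambda\psi$ for a character $\psi$ with
\[
\deg\psi\le|T|+2\theta+d+d'\le2K-W+4\theta\le0.8D\,.
\]
Now apply \eqref{eq:hide}.
\end{proof}

\begin{lemma}\label{lem:complete}
If $w\in\mathcal L$, then $\lambda_k=0$.
\end{lemma}

\begin{proof}
Since $f$ is a sum of squares, $\lambda_k\ge0$. We construct a feasible functional that vanishes on $f$, leaving the carries of the wide network to the last step.

For a set $S$ of edges of the wide network and a set $T$ of base variables with $|S|+|T|\le2K$, define
\begin{equation}\label{eq:L0}
L_0(\chi_S\chi_T)=
\begin{cases}
\E[\tau_U\chi_T]&\text{if $S=\partial U$ with $U$ light,}\\
0&\text{if $S$ is not a cut.}
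\end{cases}
\end{equation}
By Lemma~\ref{lem:cuts}(i), every cut that occurs here has a light side. If both sides are light, both give the value zero by Lemma~\ref{lem:cuts}(ii). So $L_0$ is well defined. On polynomials in the base variables it coincides with $\E$.

\emph{Positivity.} Consider the matrix with entries $L_0(\chi_{S+S'}\chi_{T+T'})$, indexed by the pairs $(S,T)$ with $|S|+|T|\le K$. It is block diagonal, with one block for each class of sets $S$ modulo the cut space. Fix a class and an element $S_0$ of it, and choose $U_S$ with $\partial U_S=S+S_0$ for each $S$ in the class. The functions
\[
d_j(S,S')=\min\{\mu_j(U_S+U_{S'}),\,1-\mu_j(U_S+U_{S'})\}\,,\qquad j=1,2\,,
\]
satisfy the triangle inequality. They do not change when some $U_S$ is replaced by its complement. Since $|S+S'|\le2K$, Lemma~\ref{lem:cuts}(i) gives $\min\{d_1,d_2\}<1/12$ on every pair.

We claim that, for one fixed $j$, we have $d_j<1/3$ on all pairs. Suppose that $d_1(A,A')\ge1/3$ for some $A,A'$ in the class. Then $d_2(A,A')<1/12$. Every $S$ is at $d_1$-distance at least $1/6$ from $A$ or from $A'$, and so at $d_2$-distance less than $1/12$ from that set. Thus $d_2<1/4$ on all pairs, which proves the claim.

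For this $j$, choose $U_{S_0}=\emptyset$ and choose each $U_S$ with $\mu_j(U_S)<1/3$. Then $\mu_j(U_S+U_{S'})<2/3$. Together with $d_j(S,S')<1/3$, this forces $\mu_j(U_S+U_{S'})<1/3$. So $U_S+U_{S'}$ is light, and
\[
L_0(\chi_{S+S'}\chi_{T+T'})=\E\big[(\tau_{U_S}\chi_T)(\tau_{U_{S'}}\chi_{T'})\big]\,.
\]
Each block is therefore a Gram matrix. Hence $L_0(p^2)\ge0$ whenever $\deg p\le K$.

\emph{Parity conditions.} For every $v\in V$ we have
\begin{equation}\label{eq:ideal}
L_0\big((1-\chi_{\partial v}\tau_v)\,p\big)=0\qquad\text{if }\deg p\le2K-3\,.
\end{equation}
It suffices to check this for $p=\chi_S\chi_T$. If $S$ is not a cut, neither is $S+\partial v$, and both terms vanish. Otherwise, Lemma~\ref{lem:cuts}(i) gives $S=\partial U$ with $\mu_j(U)<1/12$ for some $j$. Then $U$ and $U+v$ are both light, and both terms equal $\E[\tau_U\chi_T]$.

\emph{Carries.} Define $L$ on polynomials of degree at most $2k$ in all variables as follows: substitute $x_v=(x+x'-x'')/2$ for each carry of the wide network, and apply $L_0$. The substitution is affine, so $L$ is nonnegative on squares. It turns $x_v^2-x_v$ into a quadratic polynomial $\phi_v$ that vanishes whenever the parity condition at $v$ holds. Thus $\phi_v=\frac12(1-\chi_{\partial v}\tau_v)\phi_v$ on the cube, and \eqref{eq:ideal} gives $L((x_v^2-x_v)p)=0$ for $\deg p\le2k-2$. So $L$ is feasible of order $k$.

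The substitution annihilates the half adders of the wide network, and those of the base system vanish on the support of $\E$. Therefore $L(f)=0$.
\end{proof}

\subsection{Soundness}

A feasible functional with $L(f)<1$ may violate the equations with substantial weight, whereas Lemma~\ref{lem:fourier} tolerates only exponentially small errors. The next lemma closes this gap at a small cost in degree. The numbers $r$ and $\delta$ are those of Lemma~\ref{lem:size}.

\begin{lemma}[Accuracy]\label{lem:reweight}
There is a polynomial $P$ of degree at most $2r$ such that every feasible $L$ of order $k$ satisfies
\[
L(P^2)\ge1-L(f)\,,\qquad L(P^2f)\le\delta^2L(f)\,.
\]
\end{lemma}

\begin{proof}
Put $B=9m$. On the cube, each $e_j$ depends on at most four bits and takes integer values of absolute value at most $3$. Hence
\[
B-f=\sum_j(9-e_j^2)\qquad\text{and}\qquad f^2-f=\sum_j(e_j^4-e_j^2)+\sum_{i\ne j}(e_ie_j)^2
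\]
are sums of squares of polynomials of degree at most $4$.

Let $\phi$ be a univariate polynomial of degree at most $2r$ that is nonnegative on $[1,B]$. By the Markov--Luk\'acs theorem, $\phi(t)=s_0(t)+(t-1)(B-t)s_1(t)$, where $s_0,s_1$ are sums of squares of degrees at most $2r$ and $2r-2$. Therefore
\[
f\phi(f)=fs_0(f)+(f^2-f)(B-f)s_1(f)
\]
is a sum of squares of polynomials of degree at most $2r+6\le k$. So $L(f\phi(f))\ge0$.

Let $T_r$ be the Chebyshev polynomial of degree $r$, and set
\[
p(t)=T_r\Big(\frac{B+1-2t}{B-1}\Big)\Big/\,T_r\Big(\frac{B+1}{B-1}\Big)\,.
\]
The denominator is at least $\frac12\big(\frac{\sqrt B+1}{\sqrt B-1}\big)^r\ge1/\delta$. Thus $p(0)=1$ and $|p|\le\delta$ on $[1,B]$. Take $P=p(f)$, and apply the preceding paragraph to the polynomials $\phi(t)=(p(t)^2-1+t)/t$ and $\phi(t)=\delta^2-p(t)^2$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $w\notin\mathcal L$, then $\lambda_k>1-1/n$.
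\end{lemma}

\begin{proof}
Suppose that a feasible $L$ has $L(f)\le1-1/n$. By Lemma~\ref{lem:reweight},
\[
Z:=L(P^2)\ge1/n\,,\qquad \sum_jL(P^2e_j^2)\le\delta^2\,,
\]
and every term of the sum is nonnegative.

\emph{A distribution on the base variables.} For an assignment $y$ of the base variables, let $1_y$ be its indicator function and put $\kappa(y)=L(P^21_y)/Z$. We have $P^21_y=(P1_y)^2$ and $2r+n_0\le k$. So $\kappa$ is a probability distribution. Under $\kappa$, the base system is violated with probability at most $\delta^2/Z\le n\delta^2$.

\emph{Crossing the wide network.} Let $\psi$ be a character of degree at most $0.55D$ in the base variables. Order $V$ by time, with the two ends of each rung consecutive. For an initial segment $U$ of this order, put
\[
H_U=\chi_\Lambda\,\chi_{\partial U}\,\tau_U\,\psi\,.
\]
Then $H_\emptyset=\chi_\Lambda\psi$ and $H_V=-\chi_\Lambda\psi$. Each strand contributes at most one variable to $\chi_\Lambda\chi_{\partial U}\tau_U$: its input if it is disjoint from $U$, its output if it is contained in $U$, and one edge otherwise. At most one rung lies in $\partial U$. So $H_U$ is a signed character of degree at most $W+1+0.55D$. Write it as $\pm\chi_A\chi_{A'}$ with $|A|,|A'|\le W/2+1+0.275D$.

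Let $v$ be the next vertex, and put $\Delta_v=1-\chi_{\partial v}\tau_v$. Then $H_U-H_{U+v}=H_U\Delta_v$. The function $4e_v^2-\Delta_v^2$ is nonnegative and depends on at most four bits, so $L(P^2\Delta_v^2)\le4\delta^2$. Since $D\ge1000$, we have $2r+3+W/2+1+0.275D\le k$. The Cauchy--Schwarz inequality thus applies to $P\Delta_v\chi_A$ and $P\chi_{A'}$, and gives
\[
|L(P^2H_U)-L(P^2H_{U+v})|\le\sqrt{L(P^2\Delta_v^2)\,L(P^2)}\le2\delta\sqrt Z\,.
\]
Sum over the at most $m$ vertices and divide by $2Z$. This yields
\begin{equation}\label{eq:small}
|\E_\kappa[\chi_\Lambda\psi]|\le m\delta/\sqrt Z\le m\sqrt n\,\delta\,.
\end{equation}

\emph{Decoding.} Condition $\kappa$ on the event that the base system is satisfied. This changes the expectation of any character by at most $2n\delta^2$. Let $\pi$ be the resulting law of $\omega$. By Lemma~\ref{lem:base}(i), it is supported on valid transcripts.

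Let $\alpha$ be signalling, with $\alpha_i=1$ and $\Pi_i\alpha=\alpha$. Take $\psi=(-1)^{(G^\top\alpha)\cdot z^{(i)}}$, which has degree at most $0.55D$ by \eqref{eq:code}. On solutions, condition (c) gives
\[
\chi_\Lambda\psi=(-1)^{b+\alpha\cdot(\Pi_i\omega+b\mathbf 1_i)}=(-1)^{\alpha\cdot\omega}\,.
\]
By \eqref{eq:small} and \eqref{eq:param}, $|\hat\pi(\alpha)|\le m\sqrt n\,\delta+2n\delta^2\le2^{-2s-2}$. As this holds for every signalling $\alpha$, it contradicts Lemma~\ref{lem:fourier}(ii).
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Algorithm~\ref{alg:reduction}. Lemma~\ref{lem:size} bounds its running time, and Lemmas~\ref{lem:complete} and~\ref{lem:sound} give the two implications.

The wide network has $\tau_V=-1$, so $f^\star\ge1$. By Lemma~\ref{lem:base}(ii) the base system has a solution. By Lemma~\ref{lem:network}(i), this solution extends to an assignment that violates a single parity condition. With the best choice of carries, $f=1$ there.

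It remains to show membership in $\EXP$. In the coordinates $L(\chi_S)$, $S\ne\emptyset$, problem \eqref{eq:relax} is an SDP of size $2^{O(n)}$. All feasible coordinates lie in $[-1,1]$. The moment matrix at the origin is the identity, so the feasible set contains a ball of radius $2^{-O(n)}$ around the origin. The ellipsoid method \cite{gls} therefore estimates $\lambda_k$ within $1/3$ in time $2^{O(n)}$. Since $n\ge4$, this separates the two cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
A multilinear polynomial attains its minimum over the box at a vertex, so the minimum is still $1$. We show that the two relaxations have the same value. A feasible functional for the cube annihilates every $g_Sp^2$, so it is feasible for the box.

Conversely, let $L$ be feasible for the box. For a multilinear $p$ of degree at most $k$, Parseval's identity for independent bits with means $x_i$ reads
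\[
\ml(p^2)=\sum_{|S|\le k}g_S\,\Big(\Big[\prod_{i\in S}\frac{\partial}{\partial x_i}\Big]p\Big)^2\,,\qquad g_\emptyset=1\,.
\]
The derivative has degree at most $k-|S|$, so $L$ is nonnegative on each term. Hence $L\circ\ml$ is feasible for the cube, and its value on $f$ is $L(\ml(f))$.
\end{proof}

\subsection{Application to classical and quantum solvers}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
(i) By the time hierarchy theorem, some $\mathcal L\in\EXP$ is not decidable in time $O(2^{|w|})$. Its instances satisfy $k\le n\le|w|^a$ for a constant $a$ and all long $w$. An algorithm with $\gamma=1/(2a)$ would decide $\mathcal L$ in time $2^{O(\sqrt{|w|})}$.

(ii) Such an algorithm would place $\EXP$ in bounded-error quantum polynomial space. This class equals $\PSPACE$ by a theorem of Watrous~\cite{watrous}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Write $\Gamma=\Gamma(n)$. Let $F_j$ range over the matrix $C$ and the matrices $C\pm\Gamma(A_i-b_iI)$. Feasibility gives $|b_i|\le1$, so $\|F_j\|\le3\Gamma$. For $X\succeq0$ with $\tr(X)=1$, inequality \eqref{eq:dual} and $\|\xi^\star\|_{\ell_1}\le\Gamma$ give
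\[
\max_j\tr(F_jX)=\tr(CX)+\Gamma\max_i|\tr(A_iX)-b_i|\ge\lambda^\star\,,
\]
where the last maximum is zero if $M=0$. Equality holds at an optimal $X$. Thus $\lambda^\star=\min_X\max_j\tr(F_jX)$.

Put $\varepsilon=1/(24\Gamma)$. Run MMW with step size $\eta=\Theta(\varepsilon/\Gamma^2)$: let $X_t$ be $\exp(-\eta\sum_{t'<t}F_{j_{t'}})$ divided by its trace, and let $j_t$ maximize $\tr(F_jX_t)$ up to $\varepsilon/2$. By the regret bound \cite{ak}, the average of $\tr(F_{j_t}X_t)$ over $O(\Gamma^2\varepsilon^{-2}\log(2N))$ iterations is within $\varepsilon$ of $\lambda^\star$.

Only the indices $j_t$ need to be stored, which takes $\poly(n,\Gamma)$ bits. The exponent has norm $\poly(n,\Gamma)$, so a Taylor polynomial of degree $\poly(n,\Gamma)$ and arithmetic with $\poly(n,\Gamma)$ bits give the required precision. The trace of a product of that many matrices is a sum over sequences of indices, which can be enumerated in space $\poly(n,\Gamma)$. In this space we therefore obtain $\lambda^\star$ within $2\varepsilon$, and hence $\lambda_k$ within $1/4+2\varepsilon|\alpha|\le1/3$. Theorem~\ref{thm:main} completes the proof.
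\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that Lasserre relaxations of binary least squares, with the order in the input, are $\EXP$-complete to approximate at inverse polynomial relative accuracy. Unless $\PSPACE=\EXP$, a superpolynomial normalization loss is therefore unavoidable in any general treatment of the hierarchy by MMW solvers with data computable in polynomial space. A polynomial loss at all orders requires assumptions on the instance.

Three questions remain open. The first is whether the hardness persists when the error is a constant fraction of the range of $f$. Our instances do not show this, because a single violated equation already admits a true assignment. The second is the complexity on the ball, the sphere or the simplex without further constraints, where the integrality used in Lemma~\ref{lem:reweight} is not available. A polynomial-space algorithm on the simplex would give a complexity-theoretic reason for its special role in \cite{fm}. The third is whether the bound $2^{k^\gamma}$ can be raised to $n^{\Omega(k)}$, which would match the size of the relaxation up to a constant factor in the exponent.

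\end{document}
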